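# ORDER FLOW AND PRICE IMPACT: AN INVERSE THEOREM FOR LONG-RUN REBALANCING

Claude

*Autonomous unpublished manuscript*

A long-term investor tracks a Brownian target in any number of assets, with given nondegenerate covariance and quadratic risk, and pays a convex cost on trading rates. We prove that a probability law is the stationary distribution of optimal trading rates, for some such cost, if and only if it is integrable, centered, and not carried by a hyperplane. The law determines the optimal strategy. It also determines the cost up to an affine function, almost everywhere for that law. When the law has full support, one trajectory of trades recovers the whole cost function, cross-impact included, up to a linear term. With one asset the inverse is explicit. It shows that a single investor can generate power-law volume, and that this forces price impact to be bounded. Under growth and density conditions, uniqueness extends to general stationary ergodic markets.

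KEY WORDS: Price Impact, Trading Volume, Inverse Optimal Control, Convex Order.

MATHEMATICS SUBJECT CLASSIFICATION (2020): 91G10, 93E20, 49N45.

JEL CLASSIFICATION: G11, G12.

## 1. INTRODUCTION

A model of portfolio choice with frictions takes a price impact function and returns a trading policy, hence a distribution of order flow. Data run the other way. An investor's trades are on record, while their impact is measured against the unobserved price that would have prevailed without them. Which distributions of order flow can optimal rebalancing explain? Does the distribution reveal the impact function?

Guasoni and Weber (2020) solve the direct problem for one asset and the cost $\lambda|u|^{1+\alpha}$. As $\lambda\downarrow0$, their solution reduces to a *shape equation*, which is a special case of

$$\tfrac12\operatorname{tr}(\Sigma D^2V)+z^\top Qz-G^*(-\nabla V)=c. \tag{1}$$

Here $z$ is the displacement from the target portfolio, $\Sigma$ the target's covariance, $Q$ the risk matrix, and $G^*$ the conjugate of the trading cost $G$. They find that the logarithm of the tail of turnover is of order $-x^{(\alpha+3)/2}$. Observed volume has a power tail (Gabaix et al., 2006), and they suggest that the difference comes from variation across investors.

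This paper solves the inverse problem behind (1), in every dimension and for arbitrary convex costs. Fix positive definite $Q$ and $\Sigma$. Theorem 4 shows that a law $\nu$ on $\mathbb R^d$ is the stationary distribution of optimal trading rates for some $G$ exactly when

$$\int|v|\,d\nu<\infty,\qquad \int v\,d\nu=0,\qquad \nu\text{ is not carried by a hyperplane}. \tag{2}$$

The cost is then unique $\nu$-almost everywhere, up to an affine function. No smoothness, symmetry, homogeneity or separability is assumed.

The theorem has three consequences. First, optimality places no restriction on the distribution of order flow, because every stationary strategy satisfies (2). Second, quantities identify price impact. If $\nu$ has full support, the cost function is estimated consistently from a record of trades, up to a linear term and without execution prices. Third, with one asset the inverse problem is solved by quadratures (Theorem 5), which translate the tail of volume into the growth of impact.

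The main mathematical step concerns a problem that involves no cost function: minimize risk among strategies whose order flow is dominated by $\nu$ in convex order. We show, by enlarging the filtration, that the minimizer has law exactly $\nu$. The cost function then arises as the multiplier of the constraint.

These results concern the long-run tracking problem of which (1) is the Bellman equation. They do not cover power utility at a fixed positive $\lambda$. Trading is absolutely continuous, so bid-ask spreads are allowed in combination with price impact, but the singular flows produced by spreads alone are excluded.

Section 2 reviews related work and section 3 sets up the model. Section 4 states the main theorems, section 5 draws their implications, and section 6 explains the argument informally. Section 7 extends uniqueness beyond Brownian targets. The appendix contains the proofs.

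## 2. LITERATURE REVIEW

The *direct problem* is well developed. Linear impact is solved by Gârleanu and Pedersen (2016) and Guasoni and Weber (2017). For power costs, Cayé et al. (2020) extend the shape equation to general one-dimensional markets, and Bayraktar et al. (2021) obtain (1) as the corrector equation for several assets. Cai et al. (2017) show that long-run control of Brownian motion gives asymptotic lower bounds for general tracking problems.

The closest financial work is Gonon et al. (2021). They solve the one-dimensional equation for a class of smooth symmetric costs, and calibrate parametric costs using average turnover. They find that the cost specification matters little for prices and more for volume. In a similar vein, Brokmann et al. (2025) find numerically that linear policies are nearly optimal under nonlinear impact. All these papers take the form of the cost as given.

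A separate literature relates *trade sizes to impact* through equilibrium restrictions. Gabaix et al. (2006) connect the tail exponents of fund sizes, volume and returns. Farmer et al. (2013) derive impact from the distribution of metaorder sizes, using martingale and fair pricing conditions. Cordoni and Lillo (2022) infer a transient impact kernel from an execution schedule, and find that it is generally not unique.

*Inverse optimal control* goes back to Kalman (1964). In dynamic discrete choice, Hotz and Miller (1993) and Chiong et al. (2016) invert choice probabilities conditional on the state, the latter by convex duality. Bernard et al. (2015) recover a utility function from the law of terminal wealth. Schwank and Drton (2026) recover a drift from the stationary law of the state. Here the only datum is the marginal law of the control.

The closest mathematical result is the moment measure theorem of Cordero-Erausquin and Klartag (2015), a functional version of Minkowski's problem. It states that each law satisfying (2) is the image of $e^{-\psi}dz$ under $\nabla\psi$, for an essentially continuous convex $\psi$ that is unique up to translation. With one asset, their potential gives our law of the displacement. With several assets their theorem does not apply, because optimal drifts need not be gradients. For instance, if $\Sigma=2I$ and $G(v)=v^\top\Lambda v$, the optimal drift $-(\Lambda^{-1}Q)^{1/2}z$ is a gradient only when $\Lambda$ and $Q$ commute.

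Two of our tools are borrowed. Relaxing a prescribed distribution to convex order is standard in the theory of rearrangements (Burton and McLeod, 1991). Enlargement of filtrations is also classical (Jeulin, 1980). We know of no earlier use of the second to show that the first is tight.

## 3. MODEL AND PRELIMINARIES

**3.1. Market and Objective.** There are $d\ge1$ risky assets. The frictionless target position is a Brownian motion with covariance $\Sigma=\sigma\sigma^\top$, where $\sigma$ is invertible. If the investor trades at rate $u_t$, the displacement of the position from the target follows

$$dZ_t=u_t\,dt+\sigma\,dW_t. \tag{3}$$

A *strategy* is a solution of (3) on any filtered probability space with a Brownian motion $W$, where $Z_0$ is known at time zero and $u$ is progressive and locally integrable. Fix a symmetric positive definite matrix $Q$, and write $|z|_Q^2=z^\top Qz$.

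**Definition 1.** A *friction* is a lower semicontinuous convex function $G:\mathbb R^d\to[0,\infty]$ that vanishes at zero and is finite near zero. The loss of a strategy is

$$J_G=\limsup_{T\to\infty}\frac1T\,E\int_0^T\big(|Z_t|_Q^2+G(u_t)\big)dt,$$

and $c(G)$ is the infimum of $J_G$ over all strategies.

Frictions include power costs, cross-impact, spreads, and limits on trading speed. For $d=1$, $Q=1$, $\Sigma=2$ and $G(v)=|v|^{1+\alpha}$, equation (1) is the shape equation of Guasoni and Weber (2020), with $s_\alpha=-V'$.

Stationary strategies are defined on two-sided Wiener space. Let $(\theta_t\omega)(s)=\omega(t+s)-\omega(t)$, and let $\mathcal F_t$ be generated by the increments of $W$ before $t$. For a random variable $X$, write $X_t=X\circ\theta_t$.

**Definition 2.** A *stationary strategy* is a pair $(Z,u)\in L^2(\mathcal F_0)\times L^1(\mathcal F_0)$ such that $Z_t-Z_0=\int_0^tu_s\,ds+\sigma W_t$ almost surely, for each $t\ge0$. Its *flow law* is the law of $u$. A friction $G$ *generates* $\nu$ if a stationary strategy with flow law $\nu$ attains $c(G)$.

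Stationary strategies form a closed affine subspace $\mathcal S$ of $L^2\times L^1$, on which $J_G=E|Z|_Q^2+EG(u)$. We always use the continuous version of $(Z_t)$. By the ergodic theorem, the flow law is the long-run empirical distribution of trading rates along almost every path.

Let $\mathcal N$ be the set of laws that satisfy (2). Every flow law belongs to $\mathcal N$. Indeed, taking expectations in (3) gives $Eu=0$. If $e\cdot u=0$ for some $e\ne0$, then $e\cdot\sigma W_t=e\cdot(Z_t-Z_0)$ would be bounded in $L^2$, which is false.

**3.2. The Direct Problem.** Write $\mathcal L^vf=\frac12\operatorname{tr}(\Sigma D^2f)+v\cdot\nabla f$, and let $B_r$ be the closed ball of radius $r$ around zero. A *subsolution at level* $b\ge0$ is a convex function $V:\mathbb R^d\to[0,\infty)$, with gradient of at most quadratic growth, such that

$$\mathcal L^vV+|z|_Q^2+G(v)\ge b\quad\text{in distributions, whenever }G(v)<\infty. \tag{4}$$

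The next proposition adapts standard ergodic control theory to frictions that may be nonsmooth or infinite.

**Proposition 3.** *Let $G$ be a friction with $G\le\Gamma$ on $B_r$.*

*(i) $c(G)=\inf_{\mathcal S}J_G$, and there is a subsolution $V$ at level $c(G)$ with*
$$c(G)+V(0)\le C,\qquad|\nabla V(z)|\le C(1+|z|^2), \tag{5}$$
*where $C$ depends only on $r,\Gamma,Q,\Sigma$.*

*(ii) At most one stationary strategy is optimal. For that strategy, $Z$ is centered and has a density, and $-\nabla V(Z)\in\partial G(u)$ almost surely.*

*(iii) If $G(v)/|v|\to\infty$ as $|v|\to\infty$, an optimal stationary strategy exists. If $G$ is also finite and strictly convex, its flow law has full support.*

## 4. MAIN RESULT

Write $\mu\preceq\nu$ if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all Lipschitz convex $\phi$. By monotone convergence, the inequality then holds for all frictions. The least risk compatible with $\nu$ is

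$$R(\nu)=\inf\big\{E|Z|_Q^2:\ (Z,u)\in\mathcal S,\ \operatorname{law}(u)\preceq\nu\big\}. \tag{6}$$

Convergence of laws always refers to the Wasserstein distance $W_1$.

**Theorem 4.** *Let $d\ge1$, and let $Q$ and $\Sigma$ be positive definite.*

*(i) A law $\nu$ is generated by some friction if and only if $\nu\in\mathcal N$.*

*(ii) If $G_1$ and $G_2$ generate $\nu$, then $G_1-G_2$ agrees $\nu$-almost everywhere with an affine function. If $\nu$ has full support, both frictions are finite and their difference is linear.*

*(iii) For $\nu\in\mathcal N$, problem (6) has a unique minimizer. It is the optimal stationary strategy of every friction that generates $\nu$. These frictions are exactly the maximizers in*
$$R(\nu)=\max_G\Big\{c(G)-\int G\,d\nu\Big\}, \tag{7}$$
*and each satisfies $R(\nu)\le c(G)\le3R(\nu)$.*

*(iv) Let $G_n$ generate $\nu_n$, let $G$ generate $\nu$, and let $\nu_n\to\nu$. Then the optimal displacements converge in $L^2$. If $\nu$ has full support, there are linear functions $\ell_n$ such that $G_n-\ell_n\to G$ locally uniformly.*

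The linear ambiguity cannot be removed, because a linear cost averages to zero under every stationary strategy. It corresponds to the location of the reference price inside the spread. Under full support, it disappears among frictions that are even, or differentiable at zero.

With one asset the correspondence is explicit. Write $Q=q$. For $\nu\in\mathcal N$, let $\hat u$ be the nonincreasing function on $(0,1)$ that has law $\nu$ under Lebesgue measure. Define

$$I(p)=\int_0^p\hat u,\qquad \hat z'=\frac{\sigma^2}{2I},\qquad M(p)=\int_p^1\hat z,\qquad \hat y(p)=q\sigma^2\int_{1/2}^p\frac{M}{I^2}, \tag{8}$$

where $\hat z$ is normalized by $\int_0^1\hat z=0$. The function $I$ is positive and concave on $(0,1)$. Hence $\hat z$ grows at most logarithmically at the endpoints, and all these quantities are finite.

**Theorem 5.** *Let $d=1$ and let $G$ generate $\nu$. The optimal stationary strategy is $(Z,u)=(\hat z(U),\hat u(U))$ for a uniform variable $U$. Moreover, for some constant $k$,*
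$$k-\hat y(p)\in\partial G(\hat u(p))\quad\text{for almost every }p\in(0,1). \tag{9}$$

## 5. IMPLICATIONS

**5.1. Measuring Price Impact.** Suppose that $Q$ and $\Sigma$ are known, and that an investor's trading rates are observed on $[0,T]$. Let $\nu_T$ be their empirical distribution, recentered to have mean zero.

**Corollary 6.** *Suppose that the investor follows the optimal stationary strategy of a friction $G$, whose flow law $\nu$ has full support. Almost surely, $\nu_T$ is generated by some friction $G_T$ for all large $T$. For any choice of these frictions, $G_T\to G$ locally uniformly, modulo linear functions.*

By Proposition 3(iii), this covers every finite, superlinear, strictly convex cost. An example is square-root impact in each asset, together with spreads and any finite convex cross-impact cost. Since $c$ is an infimum of affine functionals on the stationary strategies, (7) expresses the estimator as a concave maximization.

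Knowledge of $Q$ and $\Sigma$ is essential. Theorem 4(i) holds for every such pair, so the flow law alone says nothing about them.

**5.2. Welfare.** Guasoni and Weber (2020, Proposition 6) relate the welfare loss to average turnover, through a constant that depends on the elasticity $\alpha$. Theorem 4(iii) needs no such parameter. The flow law determines the whole displacement process, hence the risk part $R(\nu)$ of the loss. Direct trading costs never exceed $2R(\nu)$, and under full support the flow law determines them exactly.

**5.3. Trading Volume.** Formula (9) converts the tail of volume into the growth of the marginal impact $G'$, taken as the right derivative.

**Corollary 7.** *Let $d=1$, let $G$ generate $\nu$, and let $A>0$. The following hold as $x\to\infty$.*

*(i) Suppose that $-\log\nu((x,\infty))\sim Ax^\beta$ with $\beta>0$. If $\beta<3/2$, then $G'(\infty)<\infty$. If $\beta\ge3/2$, then*
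$$G'(x)\sim\frac{q\sigma^4A^2\beta^2}{2(\beta-1)}\int_1^xs^{2\beta-4}\,ds .$$

*(ii) Suppose that $\nu((x,\infty))\sim Ax^{-\zeta}$ with $\zeta>1$. Then $a=-\hat z(0+)$ and $G'(\infty)$ are finite, and*
$$G'(\infty)-G'(x)\sim\frac{q\sigma^2a(\zeta-1)^2}{2\zeta}\,x^{-2}.$$

For $\beta>3/2$ the elasticity of impact is $\alpha=2\beta-3$, which inverts the relation found by Guasoni and Weber. The square-root law corresponds to $\beta=7/4$, and logarithmic impact to $\beta=3/2$.

By Theorem 4(i), one investor can also generate any power tail with a finite mean, including the empirical exponent $\zeta=3/2$. Such a tail requires marginal impact to saturate, and to approach its limit at the rate $x^{-2}$ whatever the exponent. Within this model, power-law volume is thus evidence against a single rebalancer only if impact is unbounded.

**5.4. A Solvable Family.** Formula (9) also produces frictions for which the direct problem has a closed-form solution.

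**Example 8.** Let $q=1$, $\sigma^2=2$ and $\zeta>1$. For $z\in(-1,1)$, set

$$\rho(z)\propto(1-z^2)^{\zeta-1},\qquad u(z)=-\frac{2(\zeta-1)z}{1-z^2},\qquad G(u(z))=\frac{\zeta-1}{\zeta}\,\frac{z^2(1+z^2/3)}{1-z^2}.$$

Let $\nu$ be the image of the density $\rho$ under $u$. Since $u=\rho'/\rho$, the function $\hat z$ in (8) is the quantile function of $\rho$. Up to a constant, $\hat y=(\hat z-\hat z^3/3)/\zeta$. Differentiation gives $G'(u(z))=-(z-z^3/3)/\zeta$, so $G$ generates $\nu$ by Theorems 4 and 5.

Marginal impact is linear for small orders, concave in order size, and bounded. Volume has tail exponent $\zeta$. For $\zeta=3/2$, the displacement has the semicircle law. As $\zeta\downarrow1$, the friction tends to the spread $\frac23|u|$ and the displacement becomes uniform.

## 6. HEURISTICS

This section is informal, and the proofs do not rely on it.

Expected trading costs depend on a strategy only through its flow law. If $G$ generates $\nu$, its optimal strategy must therefore have the least risk among those with flow law $\nu$. Prescribing a law is not a convex constraint, but its relaxation (6) is. The multiplier of the relaxed constraint is a convex function, which is the candidate friction.

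The difficulty is to show that the minimizer of (6) has law exactly $\nu$. Suppose that it does not, so that there is room to spread out the trading rate. Reveal to the investor a coin toss that is slightly correlated with future noise. The displacement process is unchanged, but in the larger filtration it has a more dispersed drift and a different driving Brownian motion. This gives a feasible randomized strategy with the same risk. Strict convexity of risk does not allow a second minimizer.

For uniqueness, two frictions with the same flow law share the strategy $(Z,u)$. Differentiating (1) shows that $\nabla V_i(Z_t)$ has drift $-2QZ_t$ for both frictions. The difference of the two gradients is a stationary martingale, hence a constant $k$. Subtracting the two Bellman equations leaves $G_1(u)-G_2(u)=c_1-c_2-k\cdot u$.

With one asset, the differentiated equation is $\frac{\sigma^2}2V'''+uV''=-2qz$, as in Gonon et al. (2021). It is nonlinear when $G$ is given, but linear when $u$ is given. This is why the inverse problem reduces to quadratures.

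## 7. MODEL EXTENSION

Uniqueness survives predictable returns, stochastic risk and stochastic liquidity. Let $(\theta_t)$ now be any measurable, measure-preserving ergodic flow, with an increasing filtration $\mathcal F_t=\theta_t^{-1}\mathcal F_0$. The target $\xi$ is an adapted process with $\xi_{t+s}-\xi_t=(\xi_s-\xi_0)\circ\theta_t$. Stationary strategies are as in Definition 2, with $\xi_0-\xi_t$ in place of $\sigma W_t$.

The risk matrix $Q$ and the market volume $L$ are $\mathcal F_0$-measurable. Both $L$ and the eigenvalues of $Q$ are bounded above and away from zero. The investor minimizes

$$E\big[Z^\top QZ+L\,G(u/L)\big] \tag{10}$$

over stationary strategies. For power costs, the second term is $L^{-\alpha}|u|^{1+\alpha}$, as in section 7 of Guasoni and Weber (2020). The *participation law* of a strategy is $\nu(A)=E[L1_{\{u/L\in A\}}]/EL$.

**Theorem 9.** *Let $G_1,G_2$ be finite frictions with $G_i(v+h)\le C(1+G_i(v))$ for $|h|\le1$. Suppose that (10) has a minimizer with finite loss for each of them. If the two minimizers have the same participation law, and this law is equivalent to Lebesgue measure, then the minimizers coincide and $G_1-G_2$ is linear.*

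*If both frictions are sums of single-asset frictions, it suffices that the participation laws have the same one-dimensional marginals, each equivalent to Lebesgue measure.*

Existence is not claimed in this generality. Its proof uses the Brownian structure of the target.

## APPENDIX A

### A.1. Proof of Proposition 3

Lemma 10 turns randomized periodic strategies into stationary ones. Lemma 11 is a verification argument that needs no transversality condition.

**Lemma 10.** *Let $B$ be a Brownian motion for a filtration $(\mathcal G_t)_{t\in\mathbb R}$, so that $B_t-B_s$ is $\mathcal G_t$-measurable and independent of $\mathcal G_s$ for $s<t$. Let $dZ_t=u_t\,dt+\sigma\,dB_t$, with $Z,u$ progressive and $E\int_0^1(|Z_t|^2+|u_t|)dt<\infty$. Suppose that the law of $(Z_t,u_t,\theta_tB)$ is $1$-periodic in $t$. Let $\tau$ be an independent uniform variable on $[0,1]$. Then*
$$(\bar Z,\bar u)(\theta_\tau B)=E[(Z_\tau,u_\tau)\mid\theta_\tau B]$$
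*defines a stationary strategy $(\bar Z,\bar u)$.*

*Proof.* The path $\theta_\tau B$ has Wiener law. Its future is independent of the triple formed by its past, $Z_\tau$ and $u_\tau$. Thus $(\bar Z,\bar u)$ is $\mathcal F_0$-measurable.

By periodicity, the law of $(Z_{\tau+s},u_{\tau+s},\theta_{\tau+s}B)$ does not depend on $s$. Also, $\theta_{\tau+s}B$ and $\theta_\tau B$ generate the same $\sigma$-field. Hence
$$E[(Z_{\tau+s},u_{\tau+s})\mid\theta_\tau B]=(\bar Z_s,\bar u_s)(\theta_\tau B).$$
Conditioning the state equation between $\tau$ and $\tau+t$ gives the claim. ∎

Call $f\in C^2(\mathbb R^d)$ *tame* if $f\ge1$ and $|\nabla f|^2\le C(1+|z|^2)f$ for some $C$. Let $j_\eta$ be a standard radial mollifier supported in $B_\eta$, and set $V^\eta=1+V*j_\eta$.

**Lemma 11.** *(i) If $(Z,u)\in\mathcal S$, $f$ is tame, and $E(\mathcal L^uf(Z))^-<\infty$, then $E\mathcal L^uf(Z)=0$.*

*(ii) Let $V$ be a subsolution at level $b$. Then $V^\eta$ and its translates are tame, and*
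$$\mathcal L^vV^\eta(z)+|z|_Q^2+G(v)\ge b-\|Q\|\eta^2\quad\text{for all }z,v. \tag{11}$$
*Moreover, $c(G)\ge b$.*

*Proof.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $x\ge1$, set $\psi_n(x)=\int_1^x\chi(n^{-1}\log s)\,ds$. Then $\psi_n$ is bounded, $0\le\psi_n'\uparrow1$, and $|\psi_n''(x)|\le C/(nx)$.

Let $f$ be tame. Consider a strategy for which $|Z_t|^2$ and $(\mathcal L^{u_t}f(Z_t))^-$ are integrable on $[0,T]\times\Omega$, and apply Itô's formula to $\psi_n(f(Z_t))$. The stochastic integral is a martingale, because $\psi_n'(f)^2|\nabla f|^2\le Ce^{2n}(1+|z|^2)$. Therefore

$$\Big|E\int_0^T\psi_n'(f(Z_t))\,\mathcal L^{u_t}f(Z_t)\,dt\Big|\le\|\psi_n\|_\infty+\frac Cn\,E\int_0^T(1+|Z_t|^2)\,dt. \tag{12}$$

For (i), divide by $T$ and let $T\to\infty$. Then let $n\to\infty$, using monotone convergence on the positive and negative parts.

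For (ii), mollifying (4) gives (11). For a suitable $C_\eta$, the number $A=C_\eta(1+|z|^2)$ bounds both $\nabla V^\eta$ and $D^2V^\eta$ on $z+B_1$. Taylor's formula gives
$$0\le V^\eta\big(z-\nabla V^\eta(z)/A\big)\le V^\eta(z)-|\nabla V^\eta(z)|^2/(2A).$$
So $V^\eta$ is tame, and so are its translates.

Take a strategy with $J_G<\infty$, and let $A'=\limsup_T\frac1TE\int_0^T(1+|Z_t|^2)dt$, which is finite. There are radii $r_n\to\infty$ with $\psi_n'(V^\eta)=1$ on $B_{r_n}$. Multiply (11) by $\psi_n'(V^\eta)$ and average along the strategy. By (12) and Chebyshev's inequality,
$$J_G\ge b(1-A'/r_n^2)-\|Q\|\eta^2-CA'/n.$$
Let $n\to\infty$ and then $\eta\to0$. ∎

*Proof of Proposition 3(i).* Suppose first that $G$ has a compact domain $U$ and is continuous on it. Let $V_\delta$ be the value function with discount rate $\delta>0$. It is convex, nonnegative, coercive, and of quadratic growth. By the classical theory of nondegenerate diffusions with compact control sets (Arapostathis et al., 2012, section 3.5), it is a $C^2$ solution of

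$$\delta V_\delta=|z|_Q^2+\min_{v\in U}\{\mathcal L^vV_\delta+G(v)\}. \tag{13}$$

Restricting $v$ to $B_r$ gives
$$\delta V_\delta+r|\nabla V_\delta|\le\tfrac12\operatorname{tr}(\Sigma D^2V_\delta)+|z|_Q^2+\Gamma.$$
Multiply by $w(z)=\exp(-r|z-x|/\|\Sigma\|)$ and integrate. After integration by parts, the second-order term is at most $\frac r2\int|\nabla V_\delta|w$. Hence
$$\int\big(\delta V_\delta+\tfrac r2|\nabla V_\delta|\big)w\le C(1+|x|^2).$$

For a convex function, the gradient at $x$ is bounded by a constant times the integral of its norm over $x+B_1$. This follows from Evans and Gariepy (2015, section 6.3) and Poincaré's inequality. Thus $|\nabla V_\delta(x)|\le C(1+|x|^2)$ and $\delta\min V_\delta\le C$. At a minimum point $z_\delta$, equation (13) gives $|z_\delta|_Q^2\le\delta\min V_\delta\le C$.

It follows that $V_\delta-\min V_\delta\to V$ and $\delta V_\delta\to b$ locally uniformly along a sequence $\delta\to0$, where $b$ is a constant. The bounds (5) hold with $b$ in place of $c(G)$. The Hamiltonian is Lipschitz, so interior elliptic estimates give convergence in $C^2_{\rm loc}$. Hence $V$ solves (13) with $b$ on the left.

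Let $v(z)$ be a Borel minimizer in that equation. The diffusion with this bounded drift is Feller, and $\mathcal L^{v(z)}V=b-|z|_Q^2-G(v(z))$ with $V\ge0$. By the Foster–Lyapunov criterion (Meyn and Tweedie, 1993, section 4), it has an invariant law under which the running cost has mean at most $b$. Apply Lemma 10 to its stationary version. Jensen's inequality gives $\inf_{\mathcal S}J_G\le b$.

For general $G$, choose compact convex sets $U_n\supset B_{r/2}$ that increase to the interior of its domain. The previous argument applies to the restriction of $G$ to $U_n$. It yields pairs $(V_n,b_n)$, with uniform bounds and $b_n\ge\inf_{\mathcal S}J_G$. A subsequential limit $(V,b)$ satisfies (4) for $v$ in the interior of the domain. For any other $v$ in the domain, use $G(\lambda v)\le G(v)$ and let $\lambda\uparrow1$. By Lemma 11(ii),
$$b\ge\inf_{\mathcal S}J_G\ge c(G)\ge b.\qquad∎$$

We use Alexandrov's theorem in the following form (Rockafellar and Wets, 1998, chapter 13). At almost every point, a finite convex function has a second-order Taylor expansion, and its gradient is differentiable relative to the set where it exists, with the same matrix. At such a point, $\nabla V^\eta$ and $D^2V^\eta$ converge to the Taylor coefficients as $\eta\to0$.

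*Proof of Proposition 3(ii).* The loss is convex, and strictly convex in $Z$, while $Z$ determines $u$ through (3). This gives uniqueness. Adding a constant to $Z$ preserves $\mathcal S$, so $EZ=0$ at the optimum.

For bounded smooth $\phi$ with bounded derivatives, Itô's formula and stationarity give

$$E\mathcal L^u\phi(Z)=0. \tag{14}$$

Let $K$ be the convolution kernel of $(1-\mathcal L^0)^{-1}$. Both $K$ and $\nabla K$ are integrable. For $f\in C_c^\infty$, equation (14) with $\phi=K*f$ yields
$$Ef(Z)=\int f(x)\,E[K(Z-x)+u\cdot\nabla K(Z-x)]\,dx.$$
So $Z$ has a density.

For $|h|\le\eta$, define the defect
$$D^{\eta,h}=\mathcal L^uV^\eta(Z+h)+|Z+h|_Q^2+G(u)-c(G).$$
By (11), $D^{\eta,h}\ge-\|Q\|\eta^2$. Lemma 11(i), optimality and $EZ=0$ then give $ED^{\eta,h}=|h|_Q^2$. Consequently

$$E|D^{\eta,h}|\le3\|Q\|\eta^2. \tag{15}$$

Almost surely, $Z$ is an Alexandrov point of $V$. There (11) passes to the limit for all $v$, and by (15) the limit is an equality for $v=u$. Thus $u$ minimizes $v\cdot\nabla V(Z)+G(v)$. ∎

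*Proof of Proposition 3(iii).* A minimizing sequence in $\mathcal S$ has displacements bounded in $L^2$ and uniformly integrable rates. A weak limit point is optimal, by convexity and lower semicontinuity.

Let $G$ also be finite and strictly convex, so that $G^*$ is $C^1$ and $\nabla G^*$ is onto. Take $U_n=B_n$ in the proof of (i). By superlinearity and (5), $V_n$ solves (1) with constant $b_n$ on any given ball once $n$ is large. Hence $V$ is a $C^2$ solution of (1).

By convexity, $G^*(-\nabla V)\ge|z|_Q^2-c(G)$. So $|\nabla V|\to\infty$ at infinity, and $\nabla V$ is onto (Rockafellar, 1970, Lemma 26.7). By (ii), $u=\nabla G^*(-\nabla V(Z))$ is a continuous surjective function of $Z$. Finally, $Z$ has full support by Girsanov's theorem, as a nondegenerate diffusion with locally bounded drift. ∎

### A.2. The Constrained Problem

For a centered law $\nu$, set $r(\nu)=\min_{|e|=1}\int(e\cdot v)^+d\nu$. This quantity is continuous in $\nu$, and positive exactly when $\nu\in\mathcal N$.

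**Lemma 12.** *Let $\nu\in\mathcal N$ and $0<r\le r(\nu)$.*

*(i) Every friction satisfies $G\le\int G\,d\nu$ on $B_r$. Moreover, $R(\nu)\le C$ for a constant that depends only on $r,Q,\Sigma$.*

*(ii) Let $\nu_n\to\nu$, and let $(Z^n,u^n)\in\mathcal S$ have $\operatorname{law}(u^n)\preceq\nu_n$ and $\sup_nE|Z^n|^2<\infty$. A subsequence converges weakly to a strategy that is feasible in (6).*

*(iii) Problem (6) has a unique minimizer, and $R$ is lower semicontinuous on $\mathcal N$.*

*Proof.* (i) The compact convex set $\{\int vf(v)\,d\nu:0\le f\le1\}$ has support function $\int(e\cdot v)^+d\nu$. It therefore contains $B_r$. By Jensen's inequality,
$$G\Big(\int vf\,d\nu\Big)\le\int G(vf)\,d\nu\le\int G\,d\nu.$$
A Lipschitz convex function is the sum of a friction and an affine function. So every centered law on $B_r$ is dominated by $\nu$. Now apply Proposition 3(i) to the friction that is zero on $B_r$ and infinite elsewhere.

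(ii) The bound $E(|u^n|-a)^+\le\int(|v|-a)^+d\nu_n$ shows that $(u^n)$ is uniformly integrable. A subsequence thus converges weakly to some $(Z,u)\in\mathcal S$. For Lipschitz convex $\phi$, we have $E\phi(u)\le\liminf E\phi(u^n)\le\int\phi\,d\nu$.

(iii) This follows from (ii), weak lower semicontinuity and strict convexity of risk, and convexity of the feasible set. ∎

The next result is the main step in the proof of existence.

**Proposition 13.** *For $\nu\in\mathcal N$, the minimizer $(Z,u)$ of (6) has flow law $\nu$.*

*Proof.* Suppose that its flow law $\mu$ differs from $\nu$.

*Step 1: directions of slack.* By Strassen (1965), $\mu\preceq\nu$ implies that $\nu=\int\pi(v,\cdot)\,\mu(dv)$ for a probability kernel $\pi(v,dx)$ with mean $v$. Since $\mu\ne\nu$, there is a coordinate vector $e$ such that $\int|e\cdot(x-v)|\,\pi(v,dx)>0$ on a set of positive $\mu$-measure. Set
$$S(v,x)=\operatorname{sgn}(e\cdot(x-v)),\qquad g(v)=\int(x-v)S(v,x)\,\pi(v,dx).$$
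Then $g(u)\ne0$ with positive probability.

Let $\bar S(v)$ be the mean of $S(v,\cdot)$ under $\pi(v,\cdot)$. For $|s|\le\frac12$, the measure $(1+s(S-\bar S))\,\pi(v,dx)$ is a probability with mean $v+sg(v)$. It depends affinely on $s$. By Jensen's inequality, any random variable $s$ with $|s|\le\frac12$ and $E[s\mid u]=0$ therefore satisfies

$$\operatorname{law}(u+sg(u))\preceq\nu. \tag{16}$$

*Step 2: enlargement.* Define the bounded stationary processes
$$\kappa_t=\frac1{4(1+|g(u_t)|)},\qquad\gamma_t=\kappa_t\sigma^{-1}g(u_t).$$
For $k\in\mathbb Z$, let $T_k$ be the first time after $k$ at which $|\int_k^t\gamma\cdot dW|=\frac12$. Set $m^k_t=\int_k^{t\wedge T_k}\gamma\cdot dW$. Extend the probability space by signs $\varepsilon_k$, conditionally independent given $W$, with
$$P(\varepsilon_k=\pm1\mid W)=\tfrac12(1\pm m^k_{k+1}).$$
Let $\mathcal G_t=\mathcal F_t\vee\sigma(\varepsilon_k:k\le t)$. For $t\in[k,k+1)$, define
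$$b_t=\frac{\varepsilon_k1_{\{t<T_k\}}}{1+\varepsilon_km^k_t},\qquad dB_t=dW_t-b_t\gamma_t\,dt.$$

We claim that $B$ is a $(\mathcal G_t)$-Brownian motion. The conditional law of $(\varepsilon_j)_{j<k}$ given $W$ is $\mathcal F_k$-measurable. So the increments of $W$ after $k$ are independent of $\mathcal F_k\vee\sigma(\varepsilon_j:j<k)$.

On $\mathcal F_{k+1}\vee\sigma(\varepsilon_j:j\le k)$, consider the measure under which $W$ and the earlier signs keep their joint law, while $\varepsilon_k$ is an independent fair sign. Under this measure, $W$ is a $(\mathcal G_t)$-Brownian motion on $[k,k+1)$, and $P$ has density process $1+\varepsilon_km_t^k$. Girsanov's theorem proves the claim on each such interval, hence on $\mathbb R$.

The unchanged process $Z_t$ now satisfies
$$dZ_t=u_t'\,dt+\sigma\,dB_t,\qquad u'_t=u_t+\kappa_tb_t\,g(u_t).$$
We have $|\kappa_tb_t|\le\frac12$. Since $P(\varepsilon_k=\pm1\mid\mathcal F_t)=\frac12(1\pm m_t^k)$, we also have $E[b_t\mid\mathcal F_t]=0$. By (16), $\operatorname{law}(u_t')\preceq\nu$ for every $t$.

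*Step 3: contradiction.* The construction is invariant in law under integer shifts, so Lemma 10 applies to $(Z,u',B)$. By Jensen's inequality, the resulting strategy $(\bar Z,\bar u)$ is feasible in (6). It satisfies
$$E|\bar Z|_Q^2+E|Z_\tau-\bar Z(\theta_\tau B)|_Q^2=R(\nu).$$
Hence the second term vanishes, and $(\bar Z,\bar u)$ is a minimizer. By uniqueness, $\bar u$ has law $\mu$.

The processes $Z_t$ and $\bar Z(\theta_tB)$ thus coincide on $[0,1]$. Both are driven by $B$, so their drifts coincide almost everywhere. In particular, $u'_\tau=\bar u(\theta_\tau B)$ has law $\mu$.

But $u_\tau$ also has law $\mu$, and $E[u'_\tau\mid u_\tau]=u_\tau$. Strict convexity of $\sqrt{1+|v|^2}$ forces $u'_\tau=u_\tau$. So $\gamma_t1_{\{t<T_0\}}=0$ almost everywhere on $[0,1]\times\Omega$. Then $m^0$ vanishes on $[0,1]$, whence $T_0>1$ and $\gamma=0$ almost everywhere there. This contradicts Step 1. ∎

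### A.3. Proof of Theorem 4

**Lemma 14.** *If $G$ generates $\nu$, its optimal stationary strategy minimizes (6). Moreover, $c(G)=R(\nu)+\int G\,d\nu$ and $\int G\,d\nu\le2R(\nu)$.*

*Proof.* A feasible strategy in (6) pays at most $\int G\,d\nu$ in trading costs. It therefore cannot have less risk than the optimal strategy. This proves the first two claims.

The last claim is a scaling argument in the spirit of Rogers (2004). For $\lambda\in(0,1)$, the pair $(\lambda^{-1}Z_{\lambda^2t},\lambda u_{\lambda^2t})$ is a stationary strategy for the Brownian motion $\lambda^{-1}W_{\lambda^2t}$. As $G(\lambda v)\le\lambda G(v)$,
$$R(\nu)+\int G\,d\nu\le\lambda^{-2}R(\nu)+\lambda\int G\,d\nu.$$
Rearrange, divide by $1-\lambda$, and let $\lambda\uparrow1$. ∎

Recall that $G_n$ *epi-converges* to $G$ if $\liminf G_n(v_n)\ge G(v)$ whenever $v_n\to v$, and each $v$ has a sequence $v_n\to v$ with $G_n(v_n)\to G(v)$. Any sequence of frictions has an epi-convergent subsequence, with a convex and lower semicontinuous limit. If the limit is finite, convergence is locally uniform (Rockafellar and Wets, 1998, Theorems 7.6 and 7.17).

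**Lemma 15.** *Let $G_n$ generate $\nu_n$, and let $\nu_n\to\nu\in\mathcal N$. Along a subsequence, $R(\nu_n)\to R(\nu)$ and $G_n$ epi-converges to a friction that generates $\nu$.*

*Proof.* For large $n$, $r(\nu_n)\ge r:=r(\nu)/2$. By Lemmas 12(i) and 14, on $B_r$ we have
$$G_n\le\int G_n\,d\nu_n\le2R(\nu_n)\le2C.$$
The subsolutions $V_n$ of Proposition 3(i) therefore satisfy (5) uniformly. Pass to a subsequence along which $V_n\to V$ locally uniformly, $G_n$ epi-converges to $G$, $R(\nu_n)\to R_*$, and $\int G_n\,d\nu_n\to I_*$. The limit $G$ is a friction.

The function $V_n$ has level $R(\nu_n)+\int G_n\,d\nu_n$. Pass to the limit in (4), along points $v_n\to v$ with $G_n(v_n)\to G(v)$. This shows that $V$ is a subsolution for $G$ at level $R_*+I_*$. By Lemma 11(ii), and by testing with the minimizer of (6),
$$R_*+I_*\le c(G)\le R(\nu)+\int G\,d\nu.$$

Lemma 12(iii) gives $R(\nu)\le R_*$. Skorokhod's representation and Fatou's lemma give $\int G\,d\nu\le I_*$. All these inequalities are therefore equalities. So the minimizer of (6) is optimal for $G$, and its flow law is $\nu$ by Proposition 13. ∎

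*Proof of Theorem 4(i).* Necessity was shown in section 3.1.

For sufficiency, first let $\nu=\sum_jp_j\delta_{v_j}\in\mathcal N$ have finite support, with all $p_j>0$. Let $\Pi$ be the set of probability vectors $w$ with $\sum_jw_jv_j=0$, and write $\nu_w=\sum_jw_j\delta_{v_j}$. Averaging strategies shows that $w\mapsto R(\nu_w)\in[0,\infty]$ is convex on $\Pi$. By Lemma 12(i), it is finite near $p$, which lies in the relative interior of $\Pi$. Hence there is a vector $a$ with
$$R(\nu_w)+a\cdot w\ge R(\nu)+a\cdot p\quad\text{for all }w\in\Pi.$$

Let $G(v)$ be the minimum of $a\cdot w$ over probability vectors $w$ with $\sum_jw_jv_j=v$, and $+\infty$ if there is none. This function is convex, polyhedral, and finite near zero, with $G(v_j)\le a_j$. Let $w(v)$ be a Borel minimizer.

Take $(Z',u')\in\mathcal S$ with $EG(u')<\infty$, and set $\bar w=Ew(u')$. Then $\bar w\in\Pi$, $\operatorname{law}(u')\preceq\nu_{\bar w}$, and $EG(u')=a\cdot\bar w$. Therefore
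$$E|Z'|_Q^2+EG(u')\ge R(\nu)+a\cdot p\ge R(\nu)+\int G\,d\nu.$$
The minimizer of (6) has flow law $\nu$ by Proposition 13, and attains this bound.

Subtract from $G$ a supporting affine function at zero. This makes it a friction, and changes all stationary losses by the same constant. By Proposition 3(i), the resulting friction generates $\nu$.

A general $\nu\in\mathcal N$ is a limit of centered laws with finite support. These eventually belong to $\mathcal N$, so Lemma 15 applies. ∎

*Proof of Theorem 4(iii).* By Proposition 13, every friction satisfies $c(G)\le R(\nu)+\int G\,d\nu$, and equality implies that $G$ generates $\nu$. The remaining claims follow from part (i) and Lemmas 12 and 14. ∎

*Proof of Theorem 4(ii).* By Lemma 14, both frictions have the same optimal strategy $(Z,u)$. Let $V_i$ be their subsolutions from Proposition 3, with defects $D_i^{\eta,h}$. Set $w=V_1-V_2$ and $w^\eta=V_1^\eta-V_2^\eta$.

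*Step 1: $\nabla w(Z)$ is constant.* Fix a unit vector $e$, and let $\phi_\eta(z)=(w^\eta(z+\eta e)-w^\eta(z))/\eta$. The cost terms cancel in the identity
$$\eta\,\mathcal L^u\phi_\eta(Z)=D_1^{\eta,\eta e}-D_1^{\eta,0}-D_2^{\eta,\eta e}+D_2^{\eta,0}.$$
By (15), $E|\mathcal L^u\phi_\eta(Z)|\le12\|Q\|\eta$.

Let $F$ be the sum of the four tame functions $V_i^\eta$ and $V_i^\eta(\cdot+\eta e)$. Then $E\mathcal L^uF(Z)=0$. The function $f=F+\sqrt{1+\phi_\eta^2}$ is also tame, because $|\nabla f|$ is at most $1+1/\eta$ times the sum of the norms of the four gradients. Moreover,
$$\mathcal L^uf=\mathcal L^uF+\frac{\phi_\eta\,\mathcal L^u\phi_\eta}{\sqrt{1+\phi_\eta^2}}+\frac12\Xi_\eta,\qquad \Xi_\eta=\frac{|\sigma^\top\nabla\phi_\eta|^2}{(1+\phi_\eta^2)^{3/2}}\ge0.$$
Lemma 11(i) applies to $f$, and yields $E\,\Xi_\eta(Z)\le24\|Q\|\eta$.

Now apply Itô's formula to $\arctan\phi_\eta(Z_t)$. Its drift is bounded in absolute value by $|\mathcal L^u\phi_\eta|+\Xi_\eta$, and the rate of its quadratic variation by $\Xi_\eta$. Hence
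$$E|\arctan\phi_\eta(Z_1)-\arctan\phi_\eta(Z_0)|\to0\quad\text{as }\eta\to0.$$
Wherever $w$ is differentiable, $\phi_\eta\to e\cdot\nabla w$. Since $Z$ has a density, $e\cdot\nabla w(Z)$ is invariant under the ergodic shift $\theta_1$. So $\nabla w(Z)=k$ almost surely, for a constant vector $k$.

*Step 2: comparison of the defects.* Almost surely, $Z$ is an Alexandrov point of both $V_i$ and a Lebesgue density point of $\{\nabla w=k\}$. At such a point, the Hessian of $w$ vanishes. Thus $\nabla w^\eta(Z)\to k$ and $D^2w^\eta(Z)\to0$. Consequently, almost surely,
$$D_1^{\eta,0}-D_2^{\eta,0}\to k\cdot u+G_1(u)-G_2(u)-c(G_1)+c(G_2).$$
By (15) the limit is zero, which proves the first claim.

If $\nu$ has full support, each $G_i$ has a dense convex domain, so it is finite and continuous. The difference is then affine everywhere, and it vanishes at zero. ∎

*Proof of Theorem 4(iv).* Applying Lemma 15 to subsequences gives $R(\nu_n)\to R(\nu)$. By Lemma 12, the optimal displacements converge weakly to the minimizer of (6). Their $Q$-norms converge too, so convergence is strong.

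Let $\nu$ have full support. By Lemma 15 and part (ii), every subsequence of $(G_n)$ has a further subsequence that converges locally uniformly to $G$ plus a linear function. For large $n$, let $\ell_n$ be the linear function that agrees with $G_n-G$ at the coordinate vectors. Then $G_n-\ell_n\to G$ along each such subsequence, hence along the whole sequence. ∎

### A.4. Proof of Theorem 5

*Step 1: $R(\nu)\le q\int\hat z^2$.* If $\nu$ has bounded support, $\hat z$ maps $(0,1)$ onto $\mathbb R$. The law with quantile function $\hat z$ has density $2I(\hat z^{-1})/\sigma^2$. This density is invariant for the diffusion with the bounded drift $\hat u(\hat z^{-1})$, so Lemma 10 gives the bound.

In general, approximate $\nu$ by laws $\nu_n\in\mathcal N$ with bounded support. Then $I_n\to I$ uniformly, and concavity gives $I_n(p)\ge\epsilon\min(p,1-p)$ for some $\epsilon>0$. So $\hat z_n\to\hat z$ in $L^2$ by dominated convergence. The bound follows from lower semicontinuity of $R$.

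*Step 2: the optimal strategy.* Let $\rho$ and $F$ be the density and distribution function of the optimal $Z$. By (14), $\frac{\sigma^2}2\rho'=E[u\mid Z=\cdot\,]\,\rho$. As $u$ has law $\nu$,

$$\tfrac{\sigma^2}2\rho(x)=E[u1_{\{Z\le x\}}]\le I(F(x)). \tag{17}$$

Thus $\hat z\circ F$ is nondecreasing and $1$-Lipschitz on $\{0<F<1\}$. The variable $U=F(Z)$ is uniform, so $\int\hat z^2=\operatorname{Var}\hat z(U)\le\operatorname{Var}Z$. By Step 1, equality holds. Both variables are centered, and therefore $Z=\hat z(U)$.

It follows that (17) is an equality, which means that $E[u\mid Z]=\hat u(U)$. This conditional expectation has the same law as $u$. Strict convexity of $\sqrt{1+v^2}$ gives $u=\hat u(U)$.

*Step 3: the friction.* Let $\phi_\eta=(V^\eta(\cdot+\eta)-V^\eta)/\eta$. By (15), $\mathcal L^u\phi_\eta(Z)\to-2qZ$ in $L^1$. Since $u$ is now a function of $Z$, we have $\frac{\sigma^2}2(\rho\phi_\eta')'=\rho\,\mathcal L^u\phi_\eta$.

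The function $\rho\phi_\eta'$ and its derivative are integrable, so it vanishes at infinity. Integration over $(x,\infty)$ gives
$$\tfrac{\sigma^2}2\rho(x)\phi_\eta'(x)\to2qM(F(x)),\quad\text{uniformly in }x.$$
Also, $\phi_\eta\to V'$ almost everywhere. On the range of $\hat z$, it follows that $V''(\hat z)=2qM/I$. Hence $(V'\circ\hat z)'=\hat y'$, and (9) follows from Proposition 3(ii). ∎

### A.5. Proofs of Remaining Results

*Proof of Corollary 6.* By the ergodic theorem, $\nu_T\to\nu$ almost surely. Then $r(\nu_T)>0$ for large $T$. Apply parts (i) and (iv) of Theorem 4. ∎

*Proof of Corollary 7.* Let $p\downarrow0$, and note that $M(p)=-\int_0^p\hat z$.

(i) Set $\ell=\log(1/p)$. Then $\hat u\sim(\ell/A)^{1/\beta}$, so $I\sim p\hat u$. If $\beta>1$, formula (8) gives successively
$$-\hat z\sim\frac{\sigma^2\beta}{2(\beta-1)}\frac{\ell}{\hat u},\qquad M\sim p|\hat z|,\qquad-\frac{d\hat y}{d\ell}\sim\frac{q\sigma^4\beta}{2(\beta-1)}\frac{\ell}{\hat u^3}.$$
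Integrate the last relation with the substitution $\ell=As^\beta$. If $\beta\ge3/2$, then $-\hat y(p)$ is asymptotic to the stated expression at $x=\hat u(p)$. If $1<\beta<3/2$, the integral converges. If $\beta\le1$, then $|\hat z|=O(\log\ell)$, so $|d\hat y/d\ell|=O(\ell^{-2}\log\ell)$ is again integrable.

(ii) Here $\hat u\sim(A/p)^{1/\zeta}$ and $I\sim\frac\zeta{\zeta-1}p\hat u$. Thus $1/I$ is integrable at zero, $0<a<\infty$, and $M\sim ap$. By (8),
$$\hat y(p)-\hat y(0+)\sim\frac{q\sigma^2a(\zeta-1)^2}{2\zeta}\,\hat u(p)^{-2}.$$

In both cases, each large $x$ lies between two values $\hat u(p_1)<x<\hat u(p_2)$ at which (9) holds and whose ratio tends to one. Monotonicity of $\partial G$ transfers the estimates to $G'(x)$. ∎

*Proof of Theorem 9.* The trading cost of a strategy with participation law $\nu$ is $EL\int G_i\,d\nu$. Under either friction, it is therefore the same for both minimizers. Optimality forces their risks to be equal, so both minimize (10) for $G_1$. By strict convexity in $Z$, they coincide. Call this strategy $(Z,u)$.

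Let $X$ be a bounded $\mathcal F_0$-measurable vector, let $t>0$, and set $Y=\int_0^tX_{-s}\,ds$. For every real $\epsilon$, the pair $(Z+\epsilon Y,\ u+\epsilon(X-X_{-t}))$ is a stationary strategy.

Each $G_i$ is almost surely differentiable at $u/L$, because $\nu$ is absolutely continuous. Convexity and the growth condition bound its difference quotients by a multiple of $1+G_i(u/L)$. Differentiation at $\epsilon=0$ gives
$$E\big[2Z^\top QY+\nabla G_i(u/L)\cdot(X-X_{-t})\big]=0.$$

Subtract the two identities, and set $N=\nabla(G_1-G_2)(u/L)\in L^1(\mathcal F_0)$. Then $E[N\cdot X]=E[N_t\cdot X]$ for all $t>0$. Averaging over $t$ and using the mean ergodic theorem gives $E[N\cdot X]=EN\cdot EX$. As $X$ is arbitrary, $N$ is constant.

Because $\nu$ is equivalent to Lebesgue measure, the locally Lipschitz function $G_1-G_2$ has an almost everywhere constant gradient. It vanishes at zero, so it is linear.

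For separable frictions, trading costs and almost sure differentiability depend only on the marginals. The last step then applies to each coordinate. ∎

## REFERENCES

- Arapostathis, A., Borkar, V. S. and Ghosh, M. K. (2012), *Ergodic Control of Diffusion Processes*, Cambridge University Press.
- Bayraktar, E., Cayé, T. and Ekren, I. (2021), 'Asymptotics for small nonlinear price impact: a PDE approach to the multidimensional case', *Mathematical Finance* **31**, 36–108.
- Bernard, C., Chen, J. S. and Vanduffel, S. (2015), 'Rationalizing investors' choices', *Journal of Mathematical Economics* **59**, 10–23.
- Brokmann, X., Itkin, D., Muhle-Karbe, J. and Schmidt, P. (2025), 'Tackling nonlinear price impact with linear strategies', *Mathematical Finance* **35**, 422–440.
- Burton, G. R. and McLeod, J. B. (1991), 'Maximisation and minimisation on classes of rearrangements', *Proceedings of the Royal Society of Edinburgh A* **119**, 287–300.
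- Cai, J., Rosenbaum, M. and Tankov, P. (2017), 'Asymptotic lower bounds for optimal tracking: a linear programming approach', *Annals of Applied Probability* **27**, 2455–2514.
- Cayé, T., Herdegen, M. and Muhle-Karbe, J. (2020), 'Trading with small nonlinear price impact', *Annals of Applied Probability* **30**, 706–746.
- Chiong, K. X., Galichon, A. and Shum, M. (2016), 'Duality in dynamic discrete-choice models', *Quantitative Economics* **7**, 83–115.
- Cordero-Erausquin, D. and Klartag, B. (2015), 'Moment measures', *Journal of Functional Analysis* **268**, 3834–3866.
- Cordoni, F. and Lillo, F. (2022), 'Transient impact from the Nash equilibrium of a permanent market impact game', arXiv:2205.00494.
- Evans, L. C. and Gariepy, R. F. (2015), *Measure Theory and Fine Properties of Functions*, revised edition, CRC Press.
- Farmer, J. D., Gerig, A., Lillo, F. and Waelbroeck, H. (2013), 'How efficiency shapes market impact', *Quantitative Finance* **13**, 1743–1758.
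- Gabaix, X., Gopikrishnan, P., Plerou, V. and Stanley, H. E. (2006), 'Institutional investors and stock market volatility', *Quarterly Journal of Economics* **121**, 461–504.
- Gârleanu, N. and Pedersen, L. H. (2016), 'Dynamic portfolio choice with frictions', *Journal of Economic Theory* **165**, 487–516.
- Gonon, L., Muhle-Karbe, J. and Shi, X. (2021), 'Asset pricing with general transaction costs: theory and numerics', *Mathematical Finance* **31**, 595–648.
- Guasoni, P. and Weber, M. (2017), 'Dynamic trading volume', *Mathematical Finance* **27**, 313–349.
- Guasoni, P. and Weber, M. H. (2020), 'Nonlinear price impact and portfolio choice', *Mathematical Finance* **30**, 341–376.
- Hotz, V. J. and Miller, R. A. (1993), 'Conditional choice probabilities and the estimation of dynamic models', *Review of Economic Studies* **60**, 497–529.
- Jeulin, T. (1980), *Semi-martingales et grossissement d'une filtration*, Lecture Notes in Mathematics 833, Springer.
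- Kalman, R. E. (1964), 'When is a linear control system optimal?', *Journal of Basic Engineering* **86**, 51–60.
- Meyn, S. P. and Tweedie, R. L. (1993), 'Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes', *Advances in Applied Probability* **25**, 518–548.
- Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.
- Rockafellar, R. T. and Wets, R. J.-B. (1998), *Variational Analysis*, Springer.
- Rogers, L. C. G. (2004), 'Why is the effect of proportional transaction costs $O(\delta^{2/3})$?', *Contemporary Mathematics* **351**, 303–308.
- Schwank, R. and Drton, M. (2026), 'Fingerprints of feedback cycles in stationary diffusions', arXiv:2611.11288.
- Strassen, V. (1965), 'The existence of probability measures with given marginals', *Annals of Mathematical Statistics* **36**, 423–439.
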